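\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}

\begin{document}

\title{A Short Proof of the Bernstein--von Mises Theorem for\\
Regularized Exponentially Tilted Empirical Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The posterior distribution based on regularized exponentially tilted empirical
likelihood is asymptotically normal in total variation, as shown by Kim,
MacEachern, and Peruggia. Their proof requires detailed control of a Lagrange
multiplier over several regions of the parameter space. We derive the theorem from
one deterministic inequality, which compares the likelihood ratio with the
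exponential of a quadratic form in the sample moments. If the multiplier is small,
the two agree by Taylor's formula. If it is not, both are negligible by convexity.
There is no need to determine which case occurs. The argument covers the full and
reduced likelihoods together and needs only a moment of order greater than two.
\end{abstract}

\medskip
\noindent\textbf{Keywords:} Bernstein--von Mises theorem; convexity; exponential
tilting; generalized method of moments; total variation.

\section{Introduction}
Empirical likelihood \citep{owen1988,qin1994} provides a likelihood for a parameter
that is specified only by moment conditions. Its use with a prior was studied by
\citet{lazar2003}, and \citet{schennach2005} gave a nonparametric Bayesian
derivation of a variant, the exponentially tilted empirical likelihood (ETEL). Both
vanish when the origin is outside the convex hull of the estimating functions. The
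regularized ETEL (RETEL) of \citet{kim2023} avoids this by mixing a normal
component into the empirical distribution before tilting.

The large-sample justification for such posteriors is a Bernstein--von Mises
theorem. For ETEL, theorems of this kind are due to \citet{chib2018} and
\citet{yiu2020}. \citet{tang2022} obtained rates for a penalized version, and
\citet{wang2026} adapted the argument of \citet{chib2018} to score matching. For
RETEL, the result is Theorem~4.2 of \citet{kim2023}, called Theorem~3 in their
supplement, and theirs is the only proof known to us. It uses four lemmas. A
neighborhood of the true value is partitioned by the size of the sample moment. The
multiplier is bounded below on one part, and bounded above and expanded on the
other. The log-likelihood is then split into two terms that are estimated
separately, and the posterior is integrated over a central ball and three outer
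zones.

In this paper, we split on the size of the multiplier itself and prove the same
inequality in both cases. Each case starts from the bound on the multiplier that it
needs, so neither bound has to be proved. The inequality replaces RETEL by a
generalized method of moments quasi-likelihood, of the kind studied by
\citet{chernozhukov2003}, which is explicit and has a normal envelope. This yields
(i) a short proof of the whole theorem, with no intermediate zones of integration;
(ii) weaker conditions on the moments and on the regularization; and (iii) a
criterion under which the separation condition on the likelihood can be omitted.

The individual tools are known. Expanding the dual objective on a shrinking ball,
and comparing its optimum with its value at zero, are devices from
\citet[Lemmas~A1 and~A2]{newey2004}. Carrying a bound from a sphere to its exterior
by convexity is the method of \citet{hjort1993}. \citet{kim2023} use these ideas
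too, and we take from them the centered cumulant generating function as the object
to which convexity is applied. Our contribution is the comparison inequality and
the case split that proves it. Beyond textbook facts, the only result that we quote
is the uniform law of large numbers.

Section~\ref{sec:prelim} recalls the construction of RETEL.
Section~\ref{sec:comparison} states the inequality, and Section~\ref{sec:bvm}
states the limit theorem. Section~\ref{sec:discussion} comments on the scope of the
method. Complete proofs follow in the Supplementary Material.

\section{Preliminaries}\label{sec:prelim}
The data $\mathcal D_n=\{X_1,\dots,X_n\}$ are independent draws from $P$. The
estimating function $g(x,\theta)$ takes values in $\mathbb R^p$, the parameter
ranges over $\Theta\subset\mathbb R^p$, and $g_i(\theta)=g(X_i,\theta)$. We write
$|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

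The regularization is specified by numbers $\tau_n>0$, vectors $\mu_{n,\theta}$,
and positive definite matrices $\Sigma_{n,\theta}$. The last two may depend on the
data and are measurable in $\theta$. The function
\[
c_n(\theta,v)=\sum_{i=1}^n e^{v^\top g_i(\theta)}
+\tau_n\exp\left(v^\top\mu_{n,\theta}+\tfrac12v^\top\Sigma_{n,\theta}v\right)
\]
is strictly convex and coercive in $v\in\mathbb R^p$. Its unique minimizer
$\lambda=\lambda(\theta)$ determines the probabilities
\[
p_i(\theta)=\frac{e^{\lambda^\top g_i(\theta)}}{c_n(\theta,\lambda)},
\qquad p_c(\theta)=1-\sum_{i=1}^np_i(\theta).
\]
The reduced and full likelihoods are $\prod_ip_i(\theta)$ and
$p_c(\theta)\prod_ip_i(\theta)$. Up to factors free of $\theta$, they equal the
likelihood ratios
\[
\widetilde R_{RET}(\theta)=\prod_{i=1}^n(n+\tau_n)p_i(\theta),\qquad
R_{RET}(\theta)=\frac{n+\tau_n}{\tau_n}\,p_c(\theta)\,\widetilde R_{RET}(\theta).
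\]
Throughout, $R$ stands for either ratio. It is positive and bounded in $\theta$. It
is also measurable, since $\lambda$ depends continuously on the $g_i(\theta)$,
$\mu_{n,\theta}$, and $\Sigma_{n,\theta}$ by the implicit function theorem. A prior
density $\pi$ therefore gives a proper posterior
$\pi(\theta\mid\mathcal D_n)\propto\pi(\theta)R(\theta)$.

Denote the sample mean and covariance of the estimating function by
\[
h_n(\theta)=\frac1n\sum_{i=1}^ng_i(\theta),\qquad
S_n(\theta)=\frac1n\sum_{i=1}^n
\{g_i(\theta)-h_n(\theta)\}\{g_i(\theta)-h_n(\theta)\}^\top .
\]
Let $\widehat\theta$ be the maximum ETEL estimator. ETEL attains its upper bound
$n^{-n}$ exactly when its weights are uniform, that is, at the roots of $h_n$. Thus
$\widehat\theta$ is a root of $h_n$ whenever one exists, and we use nothing else
about it.

\section{Comparison with a Quadratic Criterion}\label{sec:comparison}
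When $S_n(\theta)$ is invertible, put
\[
Q_n(\theta)=\frac n2\,h_n(\theta)^\top S_n(\theta)^{-1}h_n(\theta),
\]
which is the continuous updating criterion of \citet{hansen1996}. Fix
$\alpha\in(2,3]$. For a given sample, call $\theta$ \emph{$K$-regular} if
$S_n(\theta)$ is invertible and
\[
\max\left\{\frac1n\sum_{i=1}^n|g_i(\theta)|^\alpha,\ \|S_n(\theta)^{-1}\|,\
|\mu_{n,\theta}|,\ \|\Sigma_{n,\theta}\|\right\}\le K.
\]

\begin{proposition}\label{prop:comparison}
Suppose that $\tau_n=O(\log n)$ and $\tau_n^{-1}=O(n^{C_0})$ for some $C_0\ge0$.
For each $K>0$ there are an integer $n_0$ and a sequence $\eta_n\to0$, depending
only on $p$, $\alpha$, $K$, and $(\tau_n)$, such that
\begin{equation}\label{eq:comparison}
\bigl|R(\theta)-e^{-Q_n(\theta)}\bigr|\le\eta_n\,e^{-Q_n(\theta)}+n^{-p}
\end{equation}
for every sample of size $n\ge n_0$ and every $K$-regular $\theta$.
\end{proposition}

The statement involves no probability and does not ask that $h_n(\theta)$ be small.
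The additive error is harmless because the normalizing constant of the posterior
will be of the larger order $n^{-p/2}$.

\section{Asymptotic Normality of the Posterior}\label{sec:bvm}
Put $G=E_P\{\partial_\theta g_i(\theta_0)\}$,
$V=E_P\{g_i(\theta_0)g_i(\theta_0)^\top\}$, and $\Omega=(G^\top V^{-1}G)^{-1}$. The
conditions below are numbered as in \citet{kim2023}.

\begin{condition}\label{c:space}
The set $\Theta$ is compact, and $h(\theta)=E_P\{g_i(\theta)\}$ has exactly one
zero $\theta_0$, which lies in the interior of $\Theta$.
\end{condition}
\begin{condition}\label{c:smooth}
Almost surely, $g_i$ is continuous on $\Theta$ and of class $C^1$ on a neighborhood
$\mathcal N$ of $\theta_0$. The variable
$\sup_{\theta\in\mathcal N}\|\partial_\theta g_i(\theta)\|$ is integrable.
\end{condition}
\begin{condition}\label{c:rank}
Both $G$ and $V$ are invertible.
\end{condition}
\begin{condition}\label{c:moment}
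The variable $\sup_{\theta\in\Theta}|g_i(\theta)|^\alpha$ is integrable for some
$\alpha>2$.
\end{condition}
\begin{condition}\label{c:reg}
The sequence $(\tau_n)$ is as in Proposition~\ref{prop:comparison}. For some
constant $b$ and some neighborhood $\mathcal N_0$ of $\theta_0$, the bounds
$|\mu_{n,\theta}|\le b$ and $\|\Sigma_{n,\theta}\|\le b$ hold throughout
$\mathcal N_0$ with probability tending to one.
\end{condition}
\begin{condition}\label{c:prior}
The prior has a Lebesgue density $\pi$ that is continuous on $\Theta$, with
$\pi(\theta_0)>0$.
\end{condition}
\begin{condition}\label{c:sep}
To each $\delta>0$ corresponds an $\epsilon>0$ such that
$\sup_{|\theta-\theta_0|>\delta}R(\theta)\le e^{-n\epsilon}R(\theta_0)$ with
probability tending to one.
\end{condition}

Conditions~\ref{c:moment} and~\ref{c:reg} are weaker than the originals, which
require $\alpha>3$, convergence of $\mu_{n,\theta_0}$ and $\Sigma_{n,\theta_0}$,
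and a uniform lower bound on the eigenvalues of $\Sigma_{n,\theta}$ near
$\theta_0$. The other five are equivalent to the originals. The following theorem
therefore contains Theorem~4.2 of \citet{kim2023}.

\begin{theorem}\label{thm:bvm}
Let $R$ be either $R_{RET}$ or $\widetilde R_{RET}$, and assume
Conditions~\ref{c:space}--\ref{c:sep}. Then
\[
\sup_A\left|\pi\bigl(n^{1/2}(\theta-\widehat\theta)\in A\mid\mathcal D_n\bigr)
-N(0,\Omega)(A)\right|\to0
\]
in probability, the supremum being over the Borel sets $A\subset\mathbb R^p$.
\end{theorem}

Condition~\ref{c:sep} is an assumption on the likelihood itself and can be hard to
check. For ETEL, \citet{yiu2020} derived the required decay from conditions on the
estimating function. Inequality~\eqref{eq:comparison} does this for RETEL.

\begin{proposition}\label{prop:global}
Suppose that the bounds in Condition~\ref{c:reg} hold with $\Theta$ in place of
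$\mathcal N_0$, and that the covariance matrix of $g_i(\theta)$ is invertible for
every $\theta\in\Theta$. Then Theorem~\ref{thm:bvm} holds without
Condition~\ref{c:sep}.
\end{proposition}

\section{Discussion}\label{sec:discussion}
All the analysis specific to RETEL is contained in
Proposition~\ref{prop:comparison}. The chi-square limit in Theorem~4.1 of
\citet{kim2023} also follows from it. Under
Conditions~\ref{c:space}--\ref{c:reg}, $2Q_n(\theta_0)$ converges in distribution
to $\chi^2_p$ by the central limit theorem. Multiplying \eqref{eq:comparison} by
$e^{Q_n(\theta_0)}=O_P(1)$ then gives $-2\log R(\theta_0)=2Q_n(\theta_0)+o_P(1)$.

The inequality does not compare $\log R$ with $-Q_n$ where both $R$ and $e^{-Q_n}$
are negligible. This is why its proof is short, and it also limits the method. In a
misspecified model $Q_n$ is typically of order $n$ throughout $\Theta$, and a
different argument would be needed.

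\appendix
\section*{Supplementary Material}
\section{Proofs}

\subsection{Proposition~\ref{prop:comparison}}
Fix a $K$-regular $\theta$ and drop it from the notation. We take $n$ large. The
threshold for $n$ and all implied constants depend only on $p$, $\alpha$, $K$, and
$(\tau_n)$.

Let $y_i=g_i-h_n$, so that $\sum_iy_i=0$, and define
\[
m(v)=\frac1n\sum_{i=1}^ne^{v^\top y_i},\qquad
q(v)=\exp\left\{v^\top(\mu_n-h_n)+\tfrac12v^\top\Sigma_nv\right\},\qquad
D=\frac{n\,m(\lambda)+\tau_nq(\lambda)}{n+\tau_n}.
\]
Then $c_n(v)=e^{v^\top h_n}\{n\,m(v)+\tau_nq(v)\}$. Hence
$(n+\tau_n)p_i=e^{\lambda^\top y_i}/D$ and $(n+\tau_n)p_c=\tau_nq(\lambda)/D$,
which gives
\begin{equation}\label{eq:ratios}
\widetilde R_{RET}=D^{-n},\qquad R_{RET}=\frac{q(\lambda)}{D}\,D^{-n}.
\end{equation}

By the inequalities of Jensen and Minkowski, $|h_n|^\alpha\le K$ and
$n^{-1}\sum_i|y_i|^\alpha\le2^\alpha K$. In particular, $\|S_n\|=O(1)$ and
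$\max_i|y_i|=O(n^{1/\alpha})$. The radius $r=n^{-1/2}\log n$ therefore satisfies
\[
r\max_i|y_i|\le1,\qquad nr^\alpha\to0,\qquad \tau_n/n=o(r^2).
\]
For $|x|\le1$ we have $|e^x-1-x-x^2/2|\le|x|^\alpha$ and
$|e^x-1-x|\le|x|^{\alpha-1}$, because $\alpha\le3$. Taking $x=v^\top y_i$ and
averaging, we obtain, uniformly in $|v|\le r$,
\begin{equation}\label{eq:taylor}
m(v)=1+\tfrac12v^\top S_nv+O(r^\alpha),\qquad
\nabla m(v)=S_nv+O(r^{\alpha-1}).
\end{equation}

\medskip\noindent\textit{Case 1: $|\lambda|\le r$.}
Here $m(\lambda)=1+O(r^2)$ and $q(\lambda)=1+O(r)$. The equation
$\nabla c_n(\lambda)=0$ reads
\[
m(\lambda)h_n+\nabla m(\lambda)
+\frac{\tau_n}{n}\,q(\lambda)(\mu_n+\Sigma_n\lambda)=0.
\]
Its last term is $O(r^2)$, so \eqref{eq:taylor} gives
$h_n=-S_n\lambda+O(r^{\alpha-1})$. Since $\|S_n^{-1}\|\le K$, it follows that
$Q_n/n=\tfrac12\lambda^\top S_n\lambda+O(r^\alpha)$. Also,
\[
D=m(\lambda)+\frac{\tau_n}{n+\tau_n}\{q(\lambda)-m(\lambda)\}
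=1+\tfrac12\lambda^\top S_n\lambda+O(r^\alpha).
\]
Thus $n\log D=Q_n+O(nr^\alpha)$ and $q(\lambda)/D=1+O(r)$. By \eqref{eq:ratios},
$R=e^{-Q_n}\{1+O(nr^\alpha+r)\}$ for both ratios. This proves
\eqref{eq:comparison}, with $\eta_n$ a constant multiple of $nr^\alpha+r$.

\medskip\noindent\textit{Case 2: $|\lambda|>r$.}
Let $\kappa=1/(4K)$. On the sphere $|v|=r$ we have $v^\top S_nv\ge r^2/K$, so
$\log m(v)\ge\kappa r^2$ by \eqref{eq:taylor}. The function $\log m$ is convex and
vanishes at zero. Therefore
\begin{equation}\label{eq:growth}
\log m(\lambda)\ge\frac{|\lambda|}{r}\log m\!\left(\frac{r\lambda}{|\lambda|}\right)
\ge\kappa r|\lambda|\ge\kappa r^2.
\end{equation}
The definition of $D$ gives $D\ge m(\lambda)/(1+\tau_n/n)$ and
$q(\lambda)/D\le1+n/\tau_n$. Hence, by \eqref{eq:ratios} and \eqref{eq:growth},
both ratios satisfy
\[
R\le(1+n/\tau_n)\,e^{\tau_n}\,e^{-\kappa(\log n)^2}\le n^{-p},
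\]
as the first two factors grow at most polynomially in $n$.

To bound $e^{-Q_n}$, note that
$n\,e^{\lambda^\top h_n}m(\lambda)\le c_n(\lambda)\le c_n(0)=n+\tau_n$. Taking
logarithms and using \eqref{eq:growth}, we get
$\kappa r|\lambda|\le|\lambda||h_n|+\tau_n/n$. It follows that
\[
|h_n|\ge\kappa r-\frac{\tau_n}{nr}\ge\frac{\kappa r}{2},\qquad
Q_n\ge\frac{n|h_n|^2}{2\|S_n\|}\ge\frac{\kappa^2(\log n)^2}{8\|S_n\|}\ge p\log n.
\]
So $R$ and $e^{-Q_n}$ both lie in $[0,n^{-p}]$, and \eqref{eq:comparison} holds
again.\hfill$\blacksquare$

\subsection{Theorem~\ref{thm:bvm}}
Lowering $\alpha$ preserves Condition~\ref{c:moment}, so we assume $\alpha\le3$.

We use the uniform law of large numbers in the following form
\citep[Lemma~2.4]{newey1994}. Let $T$ be compact, let $a(X_i,\cdot)$ be almost
surely continuous on $T$, and let $\sup_{\theta\in T}|a(X_i,\theta)|$ be
integrable. Then $E_P\{a(X_i,\theta)\}$ is continuous on $T$, and
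$n^{-1}\sum_ia(X_i,\theta)$ converges to it uniformly on $T$, in probability.

Apply this to the entries of $g$, $gg^\top$, and $\partial_\theta g$, using
Conditions~\ref{c:smooth} and~\ref{c:moment}. In probability, $h_n$ and $S_n$
converge uniformly on $\Theta$, and $\partial_\theta h_n$ converges uniformly near
$\theta_0$. The three limits are continuous, and their values at $\theta_0$ are
$0$, $V$, and $G$. The next lemma records the standard consequences.

\begin{lemma}\label{lem:standard}
Under Conditions~\ref{c:space}--\ref{c:reg}, $\widehat\theta\to\theta_0$ in
probability. Moreover, there are a closed ball $B\subset\Theta$ centered at
$\theta_0$ and constants $K,\gamma>0$ such that, with probability tending to one,
$h_n(\widehat\theta)=0$ and every $\theta\in B$ is $K$-regular with
$Q_n(\theta)\ge\gamma n|\theta-\widehat\theta|^2$.
\end{lemma}

\noindent\textit{Proof.}
Statements about the sample are understood to hold with probability tending to one.
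Let $\sigma>0$ be the smallest singular value of $G$. By the uniform convergence,
we can fix $B\subset\Theta\cap\mathcal N\cap\mathcal N_0$ so small that
\[
\tfrac12V\preceq S_n(\theta)\preceq2V,\qquad
\|\partial_\theta h_n(\theta)-G\|\le\sigma/2\qquad(\theta\in B),
\]
where $\preceq$ is the positive semidefinite order. The first bound,
Condition~\ref{c:reg}, and the law of large numbers for
$\sup_\theta|g_i(\theta)|^\alpha$ give $K$-regularity on $B$ for a fixed $K$. The
second bound shows that $\partial_\theta h_n$ is invertible on $B$ and, after
integration along segments, that
\begin{equation}\label{eq:injective}
|h_n(\theta)-h_n(\theta')|\ge\tfrac12\sigma|\theta-\theta'|
\qquad(\theta,\theta'\in B).
\end{equation}

Let $\theta^*$ minimize $|h_n|^2$ over $B$. By \eqref{eq:injective},
$\tfrac12\sigma|\theta^*-\theta_0|\le2|h_n(\theta_0)|=o_P(1)$. So $\theta^*$ is
interior to $B$, whence $\partial_\theta h_n(\theta^*)^\top h_n(\theta^*)=0$ and
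$h_n(\theta^*)=0$. There is no other root in $B$, by \eqref{eq:injective}. There is
none in $\Theta\setminus B$, where the uniform limit $h$ is bounded away from zero
by Condition~\ref{c:space}. Hence $\widehat\theta=\theta^*$. Taking
$\theta'=\widehat\theta$ in \eqref{eq:injective} gives the bound on $Q_n$ with
$\gamma=\sigma^2/(16\|V\|)$.\hfill$\blacksquare$

\medskip
To prove the theorem, extend $\pi$ by zero outside $\Theta$, write
$\vartheta_u=\widehat\theta+n^{-1/2}u$ for $u\in\mathbb R^p$, and set
\[
f_n(u)=\pi(\vartheta_u)R(\vartheta_u),\qquad
k_n(u)=\pi(\vartheta_u)e^{-Q_n(\vartheta_u)},\qquad
\phi(u)=\pi(\theta_0)e^{-u^\top\Omega^{-1}u/2},
\]
with the conventions that $f_n(u)=0$ if $\vartheta_u\notin\Theta$ and $k_n(u)=0$ if
$\vartheta_u\notin B$. The two distributions in the theorem have densities
$f_n/\!\int f_n$ and $\phi/\!\int\phi$, where $\int\phi>0$ by
Condition~\ref{c:prior}. By the triangle inequality, the $L^1$ distance between
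these densities is at most $2\int|f_n-\phi|\big/\!\int\phi$. It is thus enough to
show that $\int|k_n-\phi|$ and $\int|f_n-k_n|$ are $o_P(1)$.

For the first integral, fix $M>0$. By Lemma~\ref{lem:standard},
$\sup_{|u|\le M}|\vartheta_u-\theta_0|=o_P(1)$, and $h_n(\widehat\theta)=0$ with
probability tending to one. Hence, uniformly in $|u|\le M$,
\[
n^{1/2}h_n(\vartheta_u)=\int_0^1\partial_\theta h_n(\vartheta_{tu})\,u\,dt
=Gu+o_P(1),
\]
while $S_n(\vartheta_u)=V+o_P(1)$ and $\pi(\vartheta_u)=\pi(\theta_0)+o_P(1)$. So
$\sup_{|u|\le M}|k_n(u)-\phi(u)|=o_P(1)$. The lemma also gives
$k_n(u)\le(\max_\Theta\pi)\,e^{-\gamma|u|^2}$ for all $u$, with probability tending
to one. This envelope and $\phi$ are fixed integrable functions, so their integrals
over $|u|>M$ are arbitrarily small for large $M$. Therefore
$\int|k_n-\phi|=o_P(1)$.

For the second integral, the following statements hold with probability tending to
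one. By the lemma, \eqref{eq:comparison} is valid on all of $B$, and in particular
$R(\theta_0)\le2$. Condition~\ref{c:sep}, with $\delta$ the radius of $B$, then
bounds $R$ by $2e^{-n\epsilon}$ outside $B$, so that
\begin{equation}\label{eq:outside}
R(\theta)\le2n^{-p}\qquad(\theta\in\Theta\setminus B).
\end{equation}
Together, \eqref{eq:comparison} and \eqref{eq:outside} give
$|f_n(u)-k_n(u)|\le\eta_nk_n(u)+2n^{-p}\pi(\vartheta_u)$ for every $u$. Since
$\int k_n=O_P(1)$ and $\int\pi(\vartheta_u)\,du=n^{p/2}$,
\[
\int|f_n-k_n|\le\eta_n\int k_n+2n^{-p/2}=o_P(1),
\]
and the theorem is proved.\hfill$\blacksquare$

\subsection{Proposition~\ref{prop:global}}
Condition~\ref{c:sep} was used only to obtain \eqref{eq:outside}. Under the present
hypotheses, the uniform limit of $S_n$ is continuous and positive definite on the
compact set $\Theta$. So, for a larger $K$, every $\theta\in\Theta$ is $K$-regular
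with probability tending to one. Since $h$ is bounded away from zero on
$\Theta\setminus B$, there is also a $\gamma'>0$ such that $Q_n\ge\gamma'n$ on that
set with probability tending to one. There, \eqref{eq:comparison} gives
$R\le(1+\eta_n)e^{-\gamma'n}+n^{-p}\le2n^{-p}$ for large $n$, which is
\eqref{eq:outside}.\hfill$\blacksquare$

\end{document}
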